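# An Area Law for Confidence Intervals based on Hybrid Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel regression estimator and its pseudo-labelled counterpart can be mixed to minimise variance or to cancel bias. We ask which mixture gives the shortest confidence interval whose coverage probability stays within $\delta$ of the nominal level. For very small $\delta$, several mixtures must be used at once. More generally, consider a linear functional over any convex class with Gaussian errors, and plot the best precision of an affine estimator against the logarithm of its permitted bias. We prove that the largest value of $\log(1/\delta)$ attainable at half-length $\ell$ is $\ell^2/2$ times the area under this curve, up to explicit end corrections. This determines the optimal expected length within constant factors for every convex class, and with the exact constant whenever the end corrections are negligible. The lower bound covers all confidence sets. For the two kernel estimators, an explicit example gives a 22% reduction in length over every single mixture. For analytic functions, the optimal interval improves on undersmoothing by an unbounded factor.

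**Keywords:** bias reduction; coverage error; kernel regression; linear mixing; pseudo-labelling.

## 1 Introduction

A confidence interval should be short, and its coverage probability should be close to the nominal level. In nonparametric regression these aims compete, because the estimators with the smallest variance carry a bias that cannot be determined from the data. The usual remedies are undersmoothing and bias correction. Both select one estimator and build the interval around it.

Our starting point is the semi-supervised method of Wang and Lee (n.d.). They fit a Nadaraya–Watson estimator $\hat m$, use it to label a second set of covariates, and smooth these pseudo-labels to obtain $\hat r$. Their hybrid estimator is the mixture $\lambda\hat m+(1-\lambda)\hat r$ that cancels the leading bias. They find that its mean squared error and the coverage error of its normal interval call for different tuning. This leaves open what the pair $(\hat m,\hat r)$ can achieve for inference, and whether reducing it to one mixture loses anything.

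Existing optimality theories address different questions. Donoho (1994) and Armstrong and Kolesár (2018) study optimal intervals over convex classes, but permit any amount of overcoverage. Calonico et al. (2022), following Hall and Jing (1995), penalise deviations in both directions and find minimax coverage errors within a class of Wald intervals. Low (1995), Pfanzagl (2001) and Derumigny and Schmidt-Hieber (2023) establish unavoidable trade-offs between bias and variance for point estimators. Analytic methods for exactly similar tests go back to Linnik (1968), and Andrews (2012) shows in another setting that similarity can destroy power.

We place no restriction on the form of the interval. Let $I(b)$ be the largest precision, or reciprocal variance, of an affine estimator whose worst-case bias is at most $b$. Our main result is a rigorous version of

$$\log\frac1\delta\ \approx\ \frac{\ell^2}{2}\int I(b)\,\frac{db}{b}.\tag{1}$$

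Here $2(1-\alpha)\ell$ is the smallest expected length at level $1-\alpha$ and coverage error $\delta$. The integral extends over estimators whose bias and standard deviation are both at most of order $\ell$. In our examples a single estimator accounts only for a rectangle under the curve, whereas the optimal interval uses the whole area. We know of no earlier characterisation for general convex classes, nor of the sharp constant in (1).

Section 2 constructs the interval and proves the matching lower bound. Taking the convex hull of independent estimators is an idea of Kuchibhotla et al. (2024), who obtain them by sample splitting. We obtain them by linear mixing, and add corrections that make their errors multiply. Section 3 evaluates the constant for the supervised and self-supervised estimators, and for analytic functions.

## 2 Methodology

This section defines the precision curve, constructs the interval and proves its optimality. Throughout, $\alpha\in(0,1)$ is fixed, $0<\delta<1$ and $D=\log(1/\delta)$. We write $|C|$ for Lebesgue measure, $\mathrm{TV}(f)$ for the total variation of a function on $\mathbb R$, and $Z$ for a standard normal variable.

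### 2.1 Precision curve

We make the following assumptions.

(A1) $\mathcal F$ is a nonempty convex subset of $H\times\mathbb R$, where $H$ is a real separable Hilbert space.

(A2) Under $f=(\mu,\theta)\in\mathcal F$ we observe $y=\mu+z$, where $z$ is standard Gaussian noise on $H$. The target is $\theta$, and independent randomisation is allowed.

This covers regression with normal errors of known variance, conditionally on all labelled and unlabelled covariates. With unit variance, take $\mu=(m(x_1),\ldots,m(x_n))$ and $\theta=m(x)$, where $m$ ranges over a convex class.

The *coverage error* of a jointly measurable confidence set $C$ is

$$\sup_{f\in\mathcal F}\big|\mathbf P_f(\theta\in C)-(1-\alpha)\big|.$$

Let $\mathcal L(\delta)$ be the infimum of $\sup_f\mathbf E_f|C|$ over intervals, possibly empty, with coverage error at most $\delta$.

An affine estimator $c+\langle w,y\rangle$ has variance $\|w\|^2$. By its *bias* we mean $\sup_{\mathcal F}|c+\langle w,\mu\rangle-\theta|$. Let $I(b)\in[0,\infty]$ be the supremum of $\|w\|^{-2}$ over affine estimators with bias at most $b$, with $I(b)=0$ if there is none. The function $I$ is nondecreasing. For $M\ge4$, define

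$$\mathcal A_-(\ell)=\int_0^{\ell/M}\frac{\ell^2I(b)}2\,\mathbf 1\{\ell^2I(b)\ge M\}\,\frac{db}b,$$

$$\mathcal A_+(\ell)=\int_0^{M\ell}\Big(\frac{\ell^2I(b)}2+M\Big)\mathbf 1\{\ell^2I(b)\ge 1/M\}\,\frac{db}b.$$

These are inner and outer versions of the right side of (1).

Two lemmas prepare for the proofs. The first is the duality underlying Donoho (1994) and Low (1995).

**Lemma 1** *Let $0<P<\infty$. Among affine estimators with variance at most $1/P$, one has the smallest bias $b(P)\in[0,\infty]$. If $b>0$ and $P>I(b)$, there are $f\in\mathcal F$ and $v\in H$ such that $\|v\|^2\le P$ and $f+t(v,1)\in\mathcal F$ for all $|t|\le b$.*

**Proof** Put $\mathcal D=(\mathcal F-\mathcal F)/2$. For given $w$, the best intercept leaves the bias $\sup_{(\Delta,\tau)\in\mathcal D}\{\tau-\langle w,\Delta\rangle\}$. This is weakly lower semicontinuous in $w$, so it attains its minimum on the weakly compact ball $\|w\|\le P^{-1/2}$.

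Infimum and supremum may be interchanged for a separately continuous biaffine function on two convex sets, one of them compact (Sion, 1958). Hence

$$b(P)=\sup_{(\Delta,\tau)\in\mathcal D}\{\tau-P^{-1/2}\|\Delta\|\}.$$

If $P>I(b)$, then $b(P)>b$. Some pair of points of $\mathcal F$ therefore has a half-difference with $\tau>b+P^{-1/2}\|\Delta\|$. Let $f$ be its midpoint and $v=\Delta/\tau$. ■

The second lemma removes the low moments of a step function by a very small correction. The radius $\sqrt{2\nu}$ is the classical restricted range for polynomials with Gaussian weight (Mhaskar and Saff, 1984). It is the source of the constant in (1).

**Lemma 2** *For each $\eta>0$ there are $c>0$ and $\nu_0$ with the following property. For each integer $\nu\ge\nu_0$, put $R=(1+\eta)\sqrt{2\nu}$. There is a function $\chi_\nu$ vanishing outside $[-R,R]$, with $\mathrm{TV}(\chi_\nu)\le e^{-c\nu}$, such that $\psi_\nu=\mathbf 1_{(R,\infty)}-\chi_\nu$ satisfies*

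$$|\mathbf E\psi_\nu(Z+\beta)|\le\tfrac12(e\beta^2/\nu)^{\nu/2}\qquad\text{whenever }\beta^2\le\nu.$$

**Proof** Constants in this proof depend only on $\eta$, and unmarked norms are in $L^2(\mathbb R)$. Let $\mathcal V$ consist of the functions $p(w)e^{-w^2/2}$ with $p$ a polynomial of degree less than $\nu$. It is spanned by the orthonormal Hermite functions $h_0,\ldots,h_{\nu-1}$. Mehler's formula gives

$$\sum_{r\ge0}e^{-2sr}h_r(w)^2=\{\pi(1-e^{-4s})\}^{-1/2}e^{-w^2\tanh s},\qquad s>0.$$

Fix $s$ with $\tanh s>s/(1+\eta)^2$. For $|w|\ge R$ we have $2s\nu\le sw^2/(1+\eta)^2$. By Cauchy–Schwarz, every $u\in\mathcal V$ then satisfies

$$|u(w)|\le C\|u\|e^{-c_1w^2},\qquad |w|\ge R.$$

Thus, for large $\nu$,

$$\int_{-R}^Ru^2\ge\tfrac12\|u\|^2,\qquad \int_R^\infty|u|\le e^{-c_2\nu}\|u\|.$$

By the Riesz representation theorem there is $u_0\in\mathcal V$ with $\int_{-R}^Ru_0u=\int_R^\infty u$ for all $u\in\mathcal V$. Taking $u=u_0$ shows that $\|u_0\|\le2e^{-c_2\nu}$.

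Set $\chi_\nu=u_0\mathbf 1_{[-R,R]}$. The equation $-h_r''+w^2h_r=(2r+1)h_r$ gives $\|u_0'\|\le\sqrt{2\nu}\|u_0\|$. Since $\|u_0\|_\infty^2\le\|u_0\|\|u_0'\|$, for large $\nu$ we obtain

$$\mathrm{TV}(\chi_\nu)\le\sqrt{2R}\,\|u_0'\|+2\|u_0\|_\infty\le e^{-c\nu}.$$

By construction $\psi_\nu(Z)$ is orthogonal to all polynomials in $Z$ of degree less than $\nu$. Also $\mathbf E\psi_\nu(Z)^2\le1/4$ for large $\nu$. The likelihood ratio $e^{\beta Z-\beta^2/2}$ has coefficients $\beta^r/\sqrt{r!}$ in the orthonormal polynomial basis. Hence

$$|\mathbf E\psi_\nu(Z+\beta)|^2\le\frac14\sum_{r\ge\nu}\frac{\beta^{2r}}{r!}\le\frac14(\beta^2/\nu)^\nu e^\nu.\qquad■$$

### 2.2 Independent hybrid estimators

Estimators at different points of the precision curve are correlated. We replace them by independent linear mixtures, at little cost in cumulative precision.

**Lemma 3** *Let $0<\eta\le1/4$, $P_j=(1+\eta)^jP_0>0$ and $b_0\le\cdots\le b_J<\infty$. Suppose that $T_j$ is affine, with variance at most $1/P_j$ and bias at most $b_j$. There are a nonempty set $\mathcal J\subset\{0,\ldots,J\}$ and independent normal randomised estimators $T_j^*$, $j\in\mathcal J$, with known variances $1/Q_j$, such that*

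$$Q_j\ge\eta^2P_j,\qquad \sup_f|\mathbf E_fT_j^*-\theta|\le2\eta^{-2}b_j,$$

*and, for every $0\le j\le J$,*

$$\sum_{i\in\mathcal J,\ i\le j}Q_i\ge(1-3\eta)P_j.\tag{2}$$

**Proof** Add an independent $N(0,\eta/P_j)$ variable to each $T_j$. The resulting vector $\tilde T$ has mean $\theta\mathbf 1+\beta$, with $|\beta_j|\le b_j$. Its covariance $\Sigma$ is known and satisfies

$$\Sigma\succeq\eta\,\mathrm{diag}(1/P_j),\qquad\Sigma_{jj}\le(1+\eta)/P_j.$$

Write $\Sigma=LL^T$ with $L$ lower triangular. Put $a=L^{-1}\mathbf 1$, $Q_j=a_j^2$ and $\mathcal J=\{j:Q_j\ge\eta^2P_j\}$. The estimators

$$T_j^*=(L^{-1}\tilde T)_j/a_j,\qquad j\in\mathcal J,$$

are independent and normal, with variances $1/Q_j$ and means $\theta+(L^{-1}\beta)_j/a_j$.

Let the subscript $[j]$ denote restriction to the indices $0,\ldots,j$. Triangularity and Cauchy–Schwarz give

$$\sum_{i\le j}Q_i=\mathbf 1^T\Sigma_{[j]}^{-1}\mathbf 1\ge1/\Sigma_{jj}\ge(1-\eta)P_j.$$

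Since $\sum_{i\le j}P_i\le2P_j/\eta$, the indices outside $\mathcal J$ contribute at most $2\eta P_j$. This proves (2). Finally,

$$(L^{-1}\beta)_j^2\le\beta_{[j]}^T\Sigma_{[j]}^{-1}\beta_{[j]}\le\eta^{-1}b_j^2\sum_{i\le j}P_i\le2\eta^{-2}b_j^2P_j.$$

Division by $Q_j\ge\eta^2P_j$ gives the bias bound. ■

### 2.3 Hybrid interval

Lemma 2 suggests that an estimator with precision $Q$ and bias $b$ can reduce the coverage error by a factor of about $(b/\ell)^{\ell^2Q/2}$. The next construction multiplies these factors.

**Theorem 4** *For each $\varepsilon\in(0,1)$ there is $M_0(\alpha,\varepsilon)$ such that the following holds for $M\ge M_0$, every $\mathcal F$ and every $\ell>0$. If $D\le(1-\varepsilon)\mathcal A_-(\ell)$, then*

$$\mathcal L(\delta)\le2(1-\alpha+\varepsilon)\ell.$$

**Proof** Put $\eta=\min(\alpha,\varepsilon)/6$. Every requirement below that $M$ be large depends only on $\eta$.

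*Choice of estimators.* Let $P_j=(1+\eta)^{j-1}M/\ell^2$ and $b_j=b(P_j)$ for $j\ge0$. Note that $I(b)>P_j$ implies $b_j\le b$. As $\mathcal A_-(\ell)>0$, we have $b_0\le\ell/M$. Choose $J$ with $b_J\le\ell/M$ and

$$(1-5\eta)\int_0^{\ell/M}\frac{\ell^2\min\{I(b),P_{J+1}\}}2\,\mathbf 1\{\ell^2I(b)\ge M\}\,\frac{db}b\ge D.\tag{3}$$

If there is a last index with $b_J\le\ell/M$, it will do, since the minimum then equals $I(b)$. Otherwise monotone convergence gives (3) for large $J$, because $5\eta<\varepsilon$.

Apply Lemma 3 to estimators attaining $b_0,\ldots,b_J$. For $j\in\mathcal J$, put $\nu_j=\lfloor\ell^2Q_j/2\rfloor$. We have $\ell^2Q_j\ge\eta^2M(1+\eta)^{j-1}$. For large $M$ it follows that

$$\nu_j\ge\max\{\nu_0,(1-\eta)\ell^2Q_j/2\},\qquad\sum_{j\in\mathcal J}\mathrm{TV}(\chi_{\nu_j})\le\eta,\tag{4}$$

and

$$\mathbf E_f\max_j|T_j^*-\theta|\le\frac{2\ell}{\eta^2M}+\Big(\sum_jQ_j^{-1}\Big)^{1/2}\le\eta\ell.\tag{5}$$

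*Construction.* Define

$$\Pi_\pm(t)=\prod_{j\in\mathcal J}\psi_{\nu_j}\big(\pm\sqrt{Q_j}\,(T_j^*-t)\big),\qquad\phi(t)=(1-\alpha)\{1-\Pi_+(t)-\Pi_-(t)\}.$$

Each product either equals one, in which case the other is zero, or has absolute value at most $\eta$. Therefore

$$0\le\phi\le(1-\alpha)(1+2\eta)\le1.$$

Moreover, $\phi$ vanishes outside $[\min_jT_j^*-(1+\eta)\ell,\ \max_jT_j^*+(1+\eta)\ell]$.

We next bound the variation of $\phi$. For compactly supported functions, $\|f\|_\infty\le\mathrm{TV}(f)/2$, so $\mathrm{TV}(fg)\le\mathrm{TV}(f)\mathrm{TV}(g)$. Multiplying such a function by the indicator of a half-line does not increase its variation. Expanding each product and using (4) gives

$$\mathrm{TV}(\Pi_\pm)\le\prod_j\{1+\mathrm{TV}(\chi_{\nu_j})\}\le1+2\eta.$$

Hence $\mathrm{TV}(\phi)\le2$. In the Jordan decomposition $\phi=F_+-F_-$, both functions increase from zero to $\mathrm{TV}(\phi)/2\le1$. Draw an independent uniform variable $\xi$ on $(0,1)$ and set

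$$C=\{t:F_-(t)<\xi\le F_+(t)\}.$$

This is an interval. Given the $T_j^*$, it contains $t$ with probability $\phi(t)$.

*Length.* By (5),

$$\mathbf E_f|C|=\mathbf E_f\int\phi\le2(1-\alpha)(1+2\eta)^2\ell\le2(1-\alpha+\varepsilon)\ell.$$

*Coverage.* The variables $\sqrt{Q_j}(T_j^*-\theta)$ are independent $N(\beta_j,1)$. For large $M$, Lemma 3 and (4) give

$$e\beta_j^2/\nu_j\le16e\eta^{-4}(b_j/\ell)^2\le(Mb_j/\ell)^2\le1.$$

By independence and Lemma 2,

$$|\mathbf E_f\phi(\theta)-(1-\alpha)|\le\prod_{j\in\mathcal J}(Mb_j/\ell)^{\nu_j}=\exp\Big(-\int_0^{\ell/M}\sum_{j\in\mathcal J:\,b_j\le b}\nu_j\,\frac{db}b\Big).$$

If $\ell^2I(b)\ge M$, take the largest $j\le J$ with $P_j<I(b)$. Then $b_j\le b$ and $(1+\eta)P_j\ge\min\{I(b),P_{J+1}\}$. By (2) and (4), the inner sum is at least $(1-5\eta)\ell^2\min\{I(b),P_{J+1}\}/2$. By (3), the coverage error is at most $e^{-D}$. ■

The coverage of this interval is exactly nominal at any $f$ for which one of the $T_j^*$ is unbiased. We need not know which one.

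### 2.4 Coverage error

The converse shows that a set with very small coverage error includes every nearby false value almost as often as the true one.

**Theorem 5** *For each $\varepsilon\in(0,1)$ there is $M_1(\varepsilon)$ such that the following holds for $M\ge M_1$, every $\mathcal F$ and every $\ell>0$. Suppose that $\delta\le1/M$ and $D\ge(1+\varepsilon)\mathcal A_+(\ell)$. There is $f_*=(\mu_*,\theta_*)\in\mathcal F$ such that every confidence set with coverage error at most $\delta$ satisfies*

$$|\mathbf P_{f_*}(\theta_*+t\in C)-(1-\alpha)|\le\varepsilon\qquad\text{for all }|t|\le\ell.\tag{6}$$

*Consequently $\mathbf E_{f_*}|C|\ge2(1-\alpha-\varepsilon)\ell$.*

**Proof** Choose $0<\eta\le\varepsilon/4$ with

$$\frac{1+\varepsilon}{(1+\eta)^2}-\frac1{1-\eta}\ge\frac\varepsilon2.$$

Choose $q\ge2$ with $\log(6q)\le(1+\eta)\log q$. Put $r=1/(2q)$ and assume that $M\ge\max(4q,\eta^{-2})$.

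*A polynomial family of parameters.* Let $b_j=4\ell q^{-j}$ for $j\ge0$. Since $\mathcal A_+(\ell)<\infty$, all $I(b_j)$ are finite, and there is a first index $J$ with $\ell^2I(b_J)<\eta^2$. Lemma 1 supplies segments $\{f_j+s(v_j,1):|s|\le b_j\}\subset\mathcal F$ with

$$\ell^2\|v_j\|^2\le\ell^2I(b_j)+1\quad(j<J),\qquad\ell\|v_J\|\le\eta.$$

For $j<J$, put $\omega_j=2^{-j-1}$ and $c_j(\zeta)=(1-\zeta)\zeta^j$. Put $\omega_J=2^{-J}$ and $c_J(\zeta)=\zeta^J$. Both sets of weights sum to one. Define

$$f_*=\sum_j\omega_jf_j,\qquad G(\zeta)=\sum_jc_j(\zeta)v_j=v_J+(1-\zeta)\sum_{j<J}\zeta^j(v_j-v_J).$$

Fix $|t|\le\ell$. For real $|\zeta|\le r$ we have $|tc_j(\zeta)|/\omega_j\le b_j$. Convexity then gives

$$f_*+t(G(\zeta),1)\in\mathcal F.\tag{7}$$

Extend the inner product bilinearly to complex vectors, and consider the entire function

$$F(\zeta)=\mathbf E_{f_*}\Big[\big(\mathbf 1\{\theta_*+t\in C\}-(1-\alpha)\big)\exp\big\{t\langle G(\zeta),z\rangle-\tfrac12t^2\langle G(\zeta),G(\zeta)\rangle\big\}\Big].$$

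For real $\zeta$, the number $F(\zeta)+1-\alpha$ is the probability that $\theta_*+t\in C$ when $y$ has mean $\mu_*+tG(\zeta)$. Thus $|F|\le\delta$ on $[-r,r]$, by (7). Taking absolute values inside the expectation also gives

$$\log|F(\zeta)|\le\tfrac12\ell^2\|\operatorname{Im}G(\zeta)\|^2.\tag{8}$$

Shifting the mean by $\Delta$ changes any probability by at most $\|\Delta\|/2$. It therefore suffices to find a real $\rho$ with

$$|F(\rho)|\le\eta,\qquad\ell\|G(\rho)\|\le2\eta.\tag{9}$$

If $J=0$, take $\rho=0$. Otherwise put

$$S=\ell^2\sum_{j<J}\|v_j-v_J\|^2,\qquad\rho=1-\frac{\eta}{\sqrt{J(S+J)}}\ge1-\eta.$$

Cauchy–Schwarz gives $\ell\|G(\rho)\|\le\eta+(1-\rho)\sqrt{JS}\le2\eta$. It remains to bound $F(\rho)$.

*Continuation from $[-r,r]$.* Let $W\ge0$ be the harmonic function in the unit disc whose boundary values are the right side of (8). On the circle,

$$\operatorname{Im}G(e^{iu})=-2\sin(u/2)\sum_{j<J}\cos\{(j+\tfrac12)u\}\,(v_j-v_J).$$

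These cosines are orthogonal on $[-\pi,\pi]$, with mean square $1/2$. The Poisson kernel at $\rho$ is at most $(1-\rho^2)/\{4\rho\sin^2(u/2)\}$. Hence

$$W(\rho)\le\frac{1-\rho^2}{4\rho}S\le(1-\rho)\frac S{2\rho}.$$

Next, let

$$U(\zeta)=\frac1{2r}\int_{-r}^r\log\Big|\frac{1-s\zeta}{\zeta-s}\Big|\,ds.$$

This function is continuous on the closed disc, harmonic off $[-r,r]$ and zero on the circle. On $[-r,r]$ it is at most $\log\{e(1+r^2)/r\}\le\log(6q)$. Pairing $s$ with $-s$ gives

$$U(\rho)=\frac1{2r}\int_0^r\log\frac{1-s^2\rho^2}{\rho^2-s^2}\,ds\ge\log\frac1\rho\ge1-\rho.$$

The function $\log|F|-W+DU/\log(6q)$ is subharmonic in the slit disc and nonpositive on its boundary. The maximum principle yields

$$\log|F(\rho)|\le-(1-\rho)\Big\{\frac D{\log(6q)}-\frac S{2\rho}\Big\}.\tag{10}$$

*Comparison with the area.* The bounds on the $v_j$ give $S\le(1+\eta)\sum_{j<J}\ell^2I(b_j)+3J$. Integrating over $[b_j,qb_j]$ for $j<J$, and using monotonicity of $I$, we obtain

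$$\frac{\mathcal A_+(\ell)}{\log q}\ge\frac12\sum_{j<J}\ell^2I(b_j)+MJ\ge\frac S{2(1+\eta)}+(M-2)J.$$

By the choices of $\eta$ and $q$, the expression in braces in (10) is at least

$$\frac\varepsilon4(S+J)+(M-3)J\ge\sqrt{\varepsilon(M-3)J(S+J)}.$$

Thus $\log|F(\rho)|\le-\eta\sqrt{\varepsilon(M-3)}$. For large $M$ this proves (9), and hence (6). Integrating (6) over $t$ gives the length bound, as in Pratt (1961). ■

Together the two theorems determine the optimal length.

**Corollary 6**

1. *There is $M=M(\alpha)$ such that, for every $\mathcal F$ and $\delta\le1/M$,*
$$(1-\alpha)M^{-2}\ell(\delta)\le\mathcal L(\delta)\le2\ell(\delta),\qquad\ell(\delta)=\inf\{\ell:\mathcal A_-(\ell)\ge2D\}.$$

2. *Consider a sequence of problems with $\delta_n\to0$. If $\mathcal A_\pm(c\ell_n)/\log(1/\delta_n)\to c^2$ for all fixed $c>0$ and $M$, then*
$$\mathcal L(\delta_n)\sim2(1-\alpha)\ell_n.$$

3. *For a sequence of problems and $r_n>0$, intervals with worst-case expected length $O(r_n)$ and vanishing coverage error exist if and only if there are affine estimators whose biases $B_n$ and standard deviations $\sigma_n$ satisfy*
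$$B_n+\sigma_n=O(r_n),\qquad B_n\sigma_n=o(r_n^2).$$

**Proof** For part 1, take $\varepsilon=\min(\alpha,1-\alpha)/2$. Comparing integrands shows that $4\mathcal A_+(\ell)\le\mathcal A_-(M^2\ell)$ for $M\ge4$. Apply Theorem 4 above $\ell(\delta)$ and Theorem 5 below $\ell(\delta)/M^2$. For part 2, apply the theorems at $c\ell_n$, with $c$ on either side of one and $\varepsilon$ sufficiently small.

For part 3, keep the constants of part 1. Given such estimators, take $\ell=Cr_n$ with $C$ large. Then

$$\mathcal A_-(\ell)\ge\frac{\ell^2}{2\sigma_n^2}\log\frac\ell{MB_n}\to\infty,$$

and Theorem 4 applies. Conversely, given such intervals, Theorem 5 forces $\mathcal A_+(\ell)\to\infty$ for large $C$. Suppose that along a subsequence every affine estimator with $B\le M\ell$ and $\sigma^2\le2M\ell^2$ has $B\sigma\ge c\ell^2$, for some fixed $c>0$. Wherever the integrand of $\mathcal A_+$ is nonzero, we then have $b\ge c\ell/\sqrt{2M}$ and $\ell^2I(b)\le M^2/c^2$. This makes $\mathcal A_+(\ell)$ bounded, a contradiction. ■

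Part 3 identifies when the conflict between estimation and coverage is intrinsic. It persists for all intervals precisely when bias and standard deviation must be balanced to attain the desired rate.

## 3 Examples and Comparison

We evaluate the area in two settings. The first concerns intervals computed from two kernel estimators at a given bandwidth. The second allows all procedures.

### 3.1 Supervised and self-supervised estimators

Let $y_i=m(x_i)+z_i$, $i\le n$, with independent standard normal errors. The labelled covariates $x_i$ and the unlabelled covariates $u_1,\ldots,u_k$ are independent of each other and of the errors. They have a common density $p$, positive and twice continuously differentiable near $x\in\mathbb R^d$. Let $m$ range over the functions whose partial derivatives of orders zero to three are continuous and bounded by one.

Let $K$ be a bounded, compactly supported, symmetric probability density whose covariance is $\mu_2$ times the identity. Define

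$$\hat m(u)=\frac{\sum_iy_iK\{(u-x_i)/h\}}{\sum_iK\{(u-x_i)/h\}},\qquad\hat r(x)=\frac{\sum_j\hat m(u_j)K\{(x-u_j)/h\}}{\sum_jK\{(x-u_j)/h\}}.$$

With equal bandwidths, the hybrid of Wang and Lee is $\hat y_c=2\hat m-\hat r$. We take an undersmoothing bandwidth and an unlabelled sample smaller than the labelled one:

$$h=n^{-a},\qquad k=\lfloor n^\kappa\rfloor,\qquad\frac1{d+4}<a<\frac\kappa{d+2},\qquad\kappa<1.$$

Put $N=nh^dp(x)$ and

$$\gamma_1=\frac{a(d+4)-1}2,\qquad\gamma_2=a-\frac{1-\kappa}2,$$

$$V_c=\int(2K-K*K)^2,\qquad V_*=\min_\lambda\int\{\lambda K+(1-\lambda)K*K\}^2.$$

Then $0<\gamma_1<\gamma_2$. Coverage and expected length below are conditional on the covariates.

**Theorem 7** *Let $\delta_n=n^{-A_n}$, where $A_n\to\infty$ and $A_n=n^{o(1)}$. Among intervals that use the responses only through $(\hat m(x),\hat r(x))$,*

$$\mathcal L(\delta_n)=2(1-\alpha)\Big(\frac{2A_n}{N\Omega}\Big)^{1/2}\{1+o_p(1)\},\qquad\Omega=\frac{\gamma_1}{V_*}+\frac{\gamma_2-\gamma_1}{V_c}.$$

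*If only one mixture $\lambda\hat m(x)+(1-\lambda)\hat r(x)$ may be used, with $\lambda$ chosen optimally from the covariates, the same formula holds with $\Omega$ replaced by*

$$\Omega_1=\max\{\gamma_1/V_*,\ \gamma_2/V_c\}<\Omega.$$

**Proof** After standardisation, the pair satisfies (A1) and (A2) with $H=\mathbb R^2$. The class is symmetric, so intercepts may be omitted. Put $\tau=h(kh^d)^{-1/2}$, so that

$$h^2\sqrt N\asymp n^{-\gamma_1},\qquad\tau\sqrt N\asymp n^{-\gamma_2}.$$

By Lemma 8 in the Appendix, the bias of $w_1\hat m(x)+w_2\hat y_c(x)$ is comparable to $|w_1+w_2-1|+h^2|w_1|+\tau|w_2|$. Let $b=N^{-1/2}n^{-\gamma}$, with $\gamma$ fixed and $b\to0$. Bias at most $b$ forces $w_1+w_2\to1$. With probability tending to one, there are three cases.

- If $\gamma<\gamma_1$, every fixed mixture is permitted. The covariance limit in Lemma 8 gives $I(b)/N\to1/V_*$.
- If $\gamma_1<\gamma<\gamma_2$, we must have $w_1\to0$, and $\hat y_c$ is permitted. Hence $I(b)/N\to1/V_c$.
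- If $\gamma>\gamma_2$, both weights would have to vanish. Hence $I(b)=0$.

Set $\ell_n^2=2A_n/(N\Omega)$, so that $N\ell_n^2\to\infty$ and $N\ell_n^2=n^{o(1)}$. Changing variables from $b$ to $\gamma$ and using monotonicity of $I$ gives

$$\mathcal A_\pm(c\ell_n)=\tfrac12c^2\ell_n^2N\Omega\log n\,\{1+o_p(1)\}=c^2\log(1/\delta_n)\{1+o_p(1)\}.$$

The first claim follows as in Corollary 6.

Now let $T$ be one mixture, with bias $B$. If $wT$ has bias at most $b\le1/3$, the function $m\equiv1$ gives $|w-1|\le b$, and then $B\le3b$. For such $b$, the precision curve of the experiment $T$ vanishes below $B/3$ and is elsewhere at most $(1-b)^{-2}I(B)$. Its area is therefore asymptotically at most that of the larger rectangle under the preceding staircase. The two rectangles are attained by the minimiser defining $V_*$ and by $\lambda=2$. Theorems 4 and 5 give the formula with $\Omega_1$.

Finally, the Fourier transform $\tilde K$ is real and at most one. The derivative at $\lambda=2$ of the quadratic defining $V_*$ is a positive multiple of $\int\tilde K^2(1-\tilde K)(2-\tilde K)>0$. Thus $V_*<V_c$, and $\Omega_1<\Omega$. ■

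For illustration, take $d=1$ and the uniform kernel on $[-1/2,1/2]$. Then $V_c=5/3$ and $V_*=5/8$. With $a=2/9$ and $\kappa=23/27$, we obtain $\Omega=13/90$ and $\Omega_1=8/90$. The ratio of optimal lengths is $\sqrt{8/13}\approx0.78$.

### 3.2 Analytic functions

Suppose that $y_j=\vartheta_j+n^{-1/2}z_j$ for $j\ge1$, where $\sum_je^j|\vartheta_j|\le1$, and let $\theta=\sum_j\vartheta_j$. This is a sequence form of estimating an analytic function at a point.

The estimator $\sum_jw_jy_j$ has bias $\sup_je^{-j}|1-w_j|$. Minimising its variance coordinate by coordinate gives

$$\frac1{I(e^{-s})}=\frac1n\sum_j(1-e^{j-s})_+^2=\frac{s+O(1)}n.$$

Hence, if $\log(1/\ell)\asymp\log n$ and $n\ell^2/\log n\to\infty$,

$$\mathcal A_\pm(\ell)=\frac{n\ell^2}2\Big\{\log\frac{n\ell^2}{\log n}+O_M(1)\Big\}.$$

Assume that $D/\log n\to\infty$ and $D\le n^c$ for some $c<1$. Corollary 6 then gives

$$\mathcal L(\delta)\sim2(1-\alpha)\left\{\frac{2D}{n\log(D/\log n)}\right\}^{1/2}.$$

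For comparison, an undersmoothed normal interval needs a squared ratio of bias to standard deviation of order at most $\delta$. Its length is therefore at least of order $\sqrt{D/n}$. Another route is to take a bias-adjusted normal interval of level $1-\delta$ and discard it with probability $\alpha$. Its length is of order $\sqrt{D\log n/n}$. The optimal interval is shorter than both by an unbounded factor.

## 4 Conclusion

The best coverage error at a given length is governed by the area under the curve of precision against log bias. Estimators at every level of bias contribute to this area. In particular, the minimum-variance mixture of the supervised and self-supervised estimators remains useful after a bias-corrected hybrid has been formed.

The optimal interval is a theoretical benchmark. It is randomised and is empty with probability close to $\alpha$. Theorem 5 shows that its nearly flat inclusion probability is shared, at a least favourable parameter, by every equally well calibrated set. The construction also uses normal errors of known variance, whereas the lower bound remains valid in any larger model containing this one.

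When $I(b)$ grows like a power of $b$, the area is concentrated at its right end. Our results then determine the order of the optimal length but not its constant. Finding that constant, and attaining the area law under an unknown error distribution, are left open.

## Appendix A. Bias and Covariance of the Kernel Estimators

**Lemma 8** *Under the conditions of Section 3.1, $N$ times the conditional covariance matrix of $(\hat m(x),\hat y_c(x))$ converges in probability to the nonsingular Gram matrix of $K$ and $2K-K*K$. Moreover, there is a positive $C_n=O_p(1)$ such that, for all $w$, the conditional bias of $w_1\hat m(x)+w_2\hat y_c(x)$ lies between $C_n^{-1}$ and $C_n$ times*

$$|w_1+w_2-1|+h^2|w_1|+\tau|w_2|,\qquad\tau=h(kh^d)^{-1/2},$$

*on an event whose probability tends to one.*

**Proof** Both $nh^d$ and $kh^d$ grow polynomially. Bernstein's inequality, applied to either sample conditionally on the other, therefore controls kernel sums simultaneously at $x$ and at the points of the other sample within distance $O(h)$ of $x$. In particular, all required denominators are positive with probability tending to one.

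Uniformly in $i$, the weights of $y_i$ in $\hat m(x)$ and $\hat r(x)$ are then

$$N^{-1}\big[K\{(x-x_i)/h\}+o_p(1)\big],\qquad N^{-1}\big[(K*K)\{(x-x_i)/h\}+o_p(1)\big].$$

They vanish unless $|x_i-x|=O(h)$. The law of large numbers gives the covariance limit. The limit is nonsingular because $K$ and $K*K$ are densities with different covariances.

Let $S_n$ and $S_k$ be the kernel averaging operators of the two samples. Put $e_n=S_nm-m$, $e_k=S_km-m$ and

$$\mathcal Bm=\mu_2\big\{\tfrac12\Delta m(x)+\nabla m(x)^T\nabla p(x)/p(x)\big\}.$$

At each relevant point $u$, the weighted first and second moments of $x_i-u$ equal $h^2\mu_2\nabla p(x)/p(x)$ and $h^2\mu_2$ times the identity, with uniform error $O_p(h^3+hN^{-1/2}\log n)$. This error is $o_p(\tau)$, because $kh^{d+4}\to0$ and $\kappa<1$. Taylor's theorem gives, uniformly in $m$ and these $u$,

$$e_n(u)=h^2\mathcal Bm+o_p(\tau).$$

For the unlabelled sample, the central limit theorem for the weighted first moment gives, uniformly in $m$,

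$$e_k(x)=h^2\mathcal Bm+\tau\,\xi_n^T\nabla m(x)+o_p(\tau).$$

Here $\xi_n$ does not depend on $m$ and has a nondegenerate normal limit. The conditional mean errors of $\hat m(x)$ and $\hat y_c(x)$ are therefore

$$e_n(x)=h^2\mathcal Bm+o_p(\tau),$$

$$2e_n(x)-S_ke_n(x)-e_k(x)=-\tau\,\xi_n^T\nabla m(x)+o_p(\tau).$$

Since $\tau=o(h^2)$, the upper bound follows.

For the lower bound, let $B$ be the bias of the combination. The function $m\equiv1$ gives $|w_1+w_2-1|\le B$. Next use two members of the class that agree near $x$ with small multiples of

$$|u-x|^2\qquad\text{and}\qquad(u-x)_1-c_0|u-x|^2,$$

where $c_0$ is chosen so that $\mathcal B$ vanishes on the second. Adding the two resulting inequalities gives, for a fixed $c>0$ and uniformly in $w$,

$$\{c-o_p(1)\}h^2|w_1|+\{c|\xi_{n,1}|-o_p(1)\}\tau|w_2|\le2B.$$

Since $1/|\xi_{n,1}|=O_p(1)$, the proof is complete. ■

## References

Donald W. K. Andrews. Similar-on-the-boundary tests for moment inequalities exist, but have poor power. Cowles Foundation Discussion Paper, 2012.

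Timothy B. Armstrong and Michal Kolesár. Optimal inference in a class of regression models. *Econometrica*, 86:655–683, 2018.

Sebastian Calonico, Matias D. Cattaneo, and Max H. Farrell. Coverage error optimal confidence intervals for local polynomial regression. *Bernoulli*, 28:2998–3022, 2022.

Alexis Derumigny and Johannes Schmidt-Hieber. On lower bounds for the bias-variance trade-off. *Annals of Statistics*, 51:1510–1533, 2023.

David L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22:238–270, 1994.

Peter Hall and Bing-Yi Jing. Uniform coverage bounds for confidence intervals and Berry–Esseen theorems for Edgeworth expansion. *Annals of Statistics*, 23:363–375, 1995.

Arun K. Kuchibhotla, Sivaraman Balakrishnan, and Larry Wasserman. The HulC: confidence regions from convex hulls. *Journal of the Royal Statistical Society, Series B*, 86:586–622, 2024.

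Yuri V. Linnik. *Statistical Problems with Nuisance Parameters*. American Mathematical Society, 1968.

Mark G. Low. Bias-variance tradeoffs in functional estimation problems. *Annals of Statistics*, 23:824–835, 1995.

Hrushikesh N. Mhaskar and Edward B. Saff. Extremal problems for polynomials with exponential weights. *Transactions of the American Mathematical Society*, 285:203–234, 1984.

Johann Pfanzagl. A nonparametric asymptotic version of the Cramér–Rao bound. In *State of the Art in Probability and Statistics*, pages 499–517. Institute of Mathematical Statistics, 2001.

John W. Pratt. Length of confidence intervals. *Journal of the American Statistical Association*, 56:549–567, 1961.

Maurice Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176, 1958.

Junshi Wang and Stephen Lee. Semi-supervised learning based on kernel regression. Manuscript, The University of Hong Kong, n.d.
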